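# Slow Drift and Informative Lifetimes Leave Only Abelian Obstacles to Community Recovery in Autoregressive Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph block models matter most when the communities leave no trace on pairs of nodes. Static models of this kind are believed to be computationally intractable at the statistically optimal density. We show that autoregressive dynamics remove this barrier unless the model has a specific abelian symmetry. We study the sparse AR(1) hypergraph stochastic block model on $p$ nodes, with known parameters and with memberships following independent Markov chains in which every switch is possible. We assume that the death probabilities of hyperedges distinguish the communities, that the number of snapshots is a sufficiently large constant, and that the drift speed avoids finitely many values. An integer $\ell\ge2$ is then computed from an explicit abelian group of label permutations. All memberships are recovered consistently in polynomial time once the number of hyperedges exceeds $p^{\ell/2}$ by a diverging factor. If the group is trivial, then $\ell=2$, which is statistically optimal. If $\ell\ge3$, a low-degree lower bound matches the exponent. For 3-uniform models, and for uniform models whose birth rates are a function of their death probabilities, we obtain a dichotomy: either $\ell=2$, or recovery is as hard as solving sparse noisy linear equations.

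**MOS subject classification:** 62M10, 05C65, 62H30, 68Q17

## 1 Introduction

The strongest reason to model group interactions by a hypergraph is that some structure is invisible in its pairwise projection. Efficient methods for community recovery nevertheless rely on pairwise signal. Zhang and Tan (2023) attain the exact recovery threshold of the general uniform hypergraph block model in polynomial time, except when two communities have the same second-order degree profile. Fernandez et al. (2026) reach the Kesten–Stigum bound for non-uniform hypergraphs, which is also a pairwise criterion.

There is good evidence that this limitation is real. If the signal first appears in the joint labels of $k$ nodes, known efficient algorithms need about $p^{k/2}$ hyperedges on $p$ nodes. Matching lower bounds hold for statistical query and low-degree algorithms (Feldman et al., 2018; Kunisky, 2024). The affected models include parity models, but also all models built from symmetric Latin squares, which need have no group structure.

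Zhu and Yao (2025) extended the autoregressive networks of Jiang et al. (2023) to hypergraphs. In their block model, memberships govern both the birth and the death of hyperedges, and may vary over time. Their recovery theorem assumes constant memberships, transition probabilities bounded away from zero, and an eigen-gap for a Laplacian built from pairwise sums. Wang et al. (2026) treat non-stationary autoregressive multilayer graphs. For sparse graphs, both membership drift and edge persistence have been studied as sources of difficulty (Ghasemian et al., 2016; Barucca et al., 2018).

In this paper we show that, for hypergraphs, drift and persistence together remove the higher-order barrier in all but one algebraic situation. A hyperedge that outlives a membership change is exposed to several death probabilities, and these share the labels of its other nodes. Such comparisons are unavailable in a static model.

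Call a permutation $g$ of the labels *movable* if the death probability of a hyperedge is the same whichever one of its nodes $g$ is applied to. Let $H$ consist of the movable permutations that preserve the drift. Under the assumptions in the abstract, our contributions are as follows.

- We prove that pairwise methods, applied iteratively, can stall only if the abelian group $H$ is non-trivial (Theorem 1). This is the main result. It needs no genericity of the birth and death parameters beyond the requirement that deaths distinguish the communities.
- We deduce a formula for the exponent $\ell$, with a polynomial-time algorithm and a lower bound (Theorem 2). When $H$ is trivial, a diverging average degree is necessary and sufficient for efficient consistent recovery.
- We prove the dichotomy, with hardness obtained by reduction from noisy linear equations (Theorem 3).

The closest result in spirit is that of Gaitonde et al. (2025). They show that observing Glauber dynamics bypasses the parity barrier in learning Markov random fields. There the states are observed and the interactions are unknown. Here the states are hidden, and parity is precisely what survives. Linear equations play a similar exceptional role for local consistency algorithms in worst-case constraint satisfaction (Barto and Kozik, 2014). Movable permutations lie in the centre of a symmetric form in the sense of Harrison (1975), whose commutativity is classical.

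Propositions 2 and 3 give Theorem 1 its algorithmic meaning. They adapt established tools: stagewise learning (Abbe et al., 2023), reduction of planted constraints to graph block models (Feldman et al., 2015), Grothendieck's inequality (Guédon and Vershynin, 2016), and the low-degree method (Kunisky et al., 2019; Kunisky, 2024).

Section 2 introduces the model and states the main theorem. Section 3 treats community recovery, and Section 4 gives examples. All proofs are in the Appendix.

## 2 AR(1) Hypergraph Stochastic Blockmodel with Drift

### 2.1 Model

There are $p$ nodes and $q\ge2$ communities. Hyperedge sizes lie in a non-empty set $\mathcal K\subset\{3,\dots,K\}$ with minimum $k_0$. Node $i$ has a *trajectory* $\omega_i=(\psi_1(i),\dots,\psi_n(i))\in[q]^n$, and $\omega(t)$ denotes the label of a trajectory $\omega$ at time $t$.

The trajectories are independent stationary Markov chains with transition matrix $\mathbf I+\epsilon\mathbf Q$, where $0\le \epsilon\le1$. The matrix $\mathbf Q$ has zero row sums, positive off-diagonal entries and diagonal entries at least $-1$. Write $\pi$ for the stationary law, $P_\epsilon$ for the law of a trajectory and $\Omega$ for its support. For $0<\epsilon<1$ we have $\Omega=[q]^n$.

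**Definition 1.** Let $\theta>0$ and $0<\eta<1$ be symmetric functions on $\bigcup_{k\in\mathcal K}[q]^k$. Given the trajectories, the hyperedge processes $(X_\xi^t)_{0\le t\le n}$ are independent binary Markov chains. For $|\xi|=k$,

$$P(X^t_\xi=1\mid X^{t-1}_\xi=0)=\alpha_\xi^t=\rho p^{1-k}\theta(\boldsymbol\psi_t(\xi)),\qquad P(X^t_\xi=0\mid X^{t-1}_\xi=1)=\beta_\xi^t=\eta(\boldsymbol\psi_t(\xi)),$$

and $P(X_\xi^0=1)=\alpha^1_\xi/(\alpha^1_\xi+\beta^1_\xi)$.

This is the block model of Zhu and Yao (2025) in a sparse regime. We let $p\to\infty$ with $\rho=o(p^{k_0-1})$, and keep everything else fixed. The expected number of hyperedges is of order $\rho p$. We use one regularity condition.

**C1.** For each $k\in\mathcal K$, the $q$ functions $\eta(c,\cdot)$ on $[q]^{k-1}$, $c\in[q]$, are distinct.

### 2.2 Properties

Put $f=1-\eta$. For $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$, define

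$$w_{s,t}(\boldsymbol\omega)=\theta(\boldsymbol\omega(s))\prod_{s<u\le t}f(\boldsymbol\omega(u))\quad(1\le s\le t\le n),\qquad w_{0,t}(\boldsymbol\omega)=\frac{\theta(\boldsymbol\omega(1))}{\eta(\boldsymbol\omega(1))}\prod_{1\le u\le t}f(\boldsymbol\omega(u))\quad(0\le t\le n).$$

Let $v_{s,t}=w_{s,t}-w_{s,t+1}>0$, where $w_{s,n+1}=0$. A hyperedge has *episode* $y=(s,t)$ if it is present exactly at times $s,\dots,t$. This has probability

$$\rho p^{1-k}\,v_y(\boldsymbol\omega_\xi)\{1+O(\rho p^{1-k})\}.\tag{1}$$

All other non-zero paths have total probability $O(\rho^2p^{2-2k})$. Since $w_{0,t}/w_{0,t-1}=f(\boldsymbol\omega(t))$, under C1 distinct trajectories $\omega$ have distinct arrays $(v_y(\omega,\cdot))_y$.

Suppose each node's trajectory is known up to its class in a partition of $\Omega$. The next definition says that looking at $j$ nodes of a hyperedge at a time reveals nothing more.

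**Definition 2.** Let $2\le j\le k_0$. A partition $\mathcal P$ of $\Omega$ is *$j$-stable* if, for all $k\in\mathcal K$, all $y$ and all classes $C_{j+1},\dots,C_k$, the function

$$T(\omega_1,\dots,\omega_j)=\frac1{k!}\sum_{\omega_{j+1}\in C_{j+1},\dots,\omega_k\in C_k}v_y(\omega_1,\dots,\omega_k)\prod_{a>j}P_\epsilon(\omega_a)\tag{2}$$

depends only on the classes of its arguments. A partition is *discrete* if all its classes are singletons.

Replacing $v$ by $w$ gives the same definition.

**Definition 3.** A permutation $g$ of $[q]$ is *movable for* $\eta$ if, for all sizes in $\mathcal K$ and all labels,

$$\eta(gc_1,c_2,c_3,\dots,c_k)=\eta(c_1,gc_2,c_3,\dots,c_k).$$

Movability for $\theta$ is defined likewise. Let $\mathcal A$ be the set of permutations movable for $\eta$, and put

$$H=\{g\in\mathcal A: Q(gc,gc')=Q(c,c')\text{ for all }c,c'\}.$$

For a group $G\subset\mathcal A$, let $V_k(G)$ be the complex linear span of the following functions on $G^k$:

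$$(h_1,\dots,h_k)\mapsto\theta(h_1c_1,\dots,h_kc_k)\,F(h_1\cdots h_k),\qquad \mathbf c\in[q]^k,\quad F:G\to\mathbb C.$$

**Proposition 1.** Let C1 hold. Then $\mathcal A$ and $H$ are abelian groups. For every subgroup $G$ of $\mathcal A$, the space $V_k(G)$ is spanned by the characters $(\chi_1,\dots,\chi_k)$ of $G^k$ that it contains. This set of characters contains every diagonal character $(\chi,\dots,\chi)$. It is closed under multiplication by diagonal characters and under permutation of components.

The *weight* of a character is its number of non-trivial components. For $G\neq\{1\}$, let $\ell(G)$ be the least positive weight of a character in any $V_k(G)$, $k\in\mathcal K$. Define

$$\ell=\max\Big\{2,\ \max_{\{1\}\ne G\le H}\ell(G)\Big\}.\tag{3}$$

Then $2\le\ell\le k_0$, and $\ell=2$ if $H$ is trivial.

### 2.3 Classification

**Theorem 1.** There is an integer $n_0$, depending only on $q$ and $K$, with the following property. Let C1 hold and $n\ge n_0$. Then there is a finite set $E$, depending on $n,\theta,\eta,\mathbf Q$, such that for all $\epsilon\in(0,1)\setminus E$ and $2\le j\le k_0$,

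$$\text{a non-discrete $j$-stable partition exists}\iff j<\ell .$$

In particular, this holds for all sufficiently small $\epsilon>0$.

**Remark 1.** (i) Example 1 shows that the conclusion can fail for $\epsilon=0$, for $\epsilon=1$, and without C1.

(ii) Our $n_0$ is enormous, and the proof uses rare trajectories. Thus the general results below identify the power of $p$ but give no useful constants. In Example 1, $n=2$ already suffices.

## 3 Estimating the Communities

An estimator is *consistent* if, with probability tending to one, it agrees with each $\psi_t$ on all but $o(p)$ nodes, up to a permutation of labels that may depend on $t$. It is *exact* if it agrees on all nodes.

### 3.1 A refinement algorithm

A *record* is a hyperedge with a single episode, together with a uniformly random ordering $(i_1,\dots,i_k)$ of its nodes. The algorithm uses $\rho$ and a small constant $\delta>0$ that depends on the model parameters. Put

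$$\rho'=\tfrac12\min\{\rho,\ p^{j/2-1}\log p\},\qquad d=\begin{cases}\rho' & j=2,\\ \rho'^2p^{2-j}& j\ge3.\end{cases}$$

Let $\mathcal C$ be the convex set of $p\times p$ matrices $(\langle a_i,b_{i'}\rangle)$ with all $\|a_i\|^2,\|b_{i'}\|^2\le1/\delta$. Projection onto $\mathcal C$ is a semidefinite programme.

**Algorithm 1** (refinement of order $j$).

1. Keep each record independently with probability $\rho'/\rho$, and reserve the others.
2. If $j\ge3$, group the kept records of each size and episode by $(i_2,\dots,i_j)$. Each group with exactly two records gives a *pair*, ordered at random.
3. Start with one class containing all nodes, and repeat the following $q^n$ times.
   - For each size $k$, episode $y$ and current classes $\widehat C_{j+1},\dots,\widehat C_k$, call a kept record of this size and episode *eligible* if $i_a\in\widehat C_a$ for all $a>j$.
   - If $j=2$, let $A_{ii'}$ count the eligible records beginning with $(i,i')$. If $j\ge3$, let it count the pairs of eligible records beginning with $i$ and $i'$ respectively.
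   - Project each matrix $p\mathbf A/d$ onto $\mathcal C$ in Frobenius norm.
   - Place these projections and the current same-class indicator matrix side by side. Cluster the rows, as specified in A.3, to obtain the new classes.
4. For exact recovery, recluster the nodes by their counts of reserved records, tabulated by episode and by the classes of the other nodes.
5. For each $t$, merge the classes whose empirical death probabilities at time $t$ agree within $\delta$ for all classes of the other nodes.

**Proposition 2.** Let C1 hold, $0<\epsilon<1$ and $2\le j\le k_0$. Suppose that every $j$-stable partition is discrete and that $\rho/p^{j/2-1}\to\infty$. Then Algorithm 1 without step 4 is consistent. If also $\rho\ge C\log p$ for a large enough constant $C$, then with step 4 it is exact. Both versions run in polynomial time.

### 3.2 Lower bounds

In the *Poisson version* of the model, the numbers of episodes $y$ on $\xi$ are conditionally independent Poisson variables with means $\rho p^{1-k}v_y(\boldsymbol\omega_\xi)$. By (1), its total variation distance from Definition 1 is $O(\rho^2p^{2-k_0})$. This vanishes in all the computational lower bounds below.

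Given a partition $\mathcal P$, let $\bar v_y$ be the conditional mean of $v_y$ given the classes of its arguments. Reveal the class of every node. Consider testing the Poisson version $\mathbb P_1$ against the law $\mathbb P_0$ obtained by replacing $v$ with $\bar v$. Put

$$\mathrm{Adv}_D=\sup_F\ \mathbb E_1F/(\mathbb E_0F^2)^{1/2}.$$

The supremum is over polynomials of degree at most $D$ in the counts, with coefficients depending on the revealed classes. Boundedness of $\mathrm{Adv}_D$ is the standard low-degree evidence of hardness. It is not a lower bound against all algorithms.

**Proposition 3.** Let $0\le\epsilon\le1$, with C1 not required. Let $\mathcal P$ be $j$-stable with $2\le j<k_0$ and $\bar v\ne v$, and let $\rho\to\infty$. If $D\ge1$ and $\rho(D/p)^{(j-1)/2}\to0$, then $\mathrm{Adv}_D\to1$. Under the same conditions, any consistent estimator gives, with polynomial overhead, a test whose error probabilities tend to zero.

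**Theorem 2.** Let C1 hold, $n\ge n_0$ and $\epsilon\in(0,1)\setminus E$. Let $\ell$ be given by (3).

(i) If $\rho/p^{\ell/2-1}\to\infty$, consistent recovery is possible in polynomial time. If also $\rho\ge C\log p$ for a large enough constant $C$, so is exact recovery.

(ii) Without limits on running time, consistent recovery is possible if $\rho\to\infty$ and impossible if $\rho$ is bounded.

(iii) If $\ell\ge3$, $\rho\to\infty$, $D\ge1$ and $\rho(D/p)^{\ell/2-1}\to0$, then consistent recovery would solve a testing problem with $\mathrm{Adv}_D\to1$.

**Remark 2.** Part (i) still applies when the data also contain pairs, or sizes that violate C1, since these can be discarded.

When $\ell$ is maximal, hardness follows from a standard problem. In $\mathrm{LPN}(r,k,\gamma)$, a secret $x$ is uniform on $\mathbb Z_r^p$. A sample consists of a uniform $k$-set $\xi$ and a value $b$. This value equals $x_\xi=\sum_{i\in\xi}x_i$ with probability $1-\gamma$, and is uniform otherwise. To *solve* the problem is to find, with probability tending to one, an $x'$ with $x'_\xi=x_\xi$ for all but a vanishing fraction of $k$-sets. For fixed $\gamma>0$ and $c>0$, this is widely conjectured to require superpolynomial time given $p^{k/2-c}$ samples. Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003).

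**Theorem 3.** Let C1 hold, $\mathcal K=\{k\}$ and $0<\epsilon<1$.

(i) We have $\ell=k$ if and only if some $g\ne1$ in $H$ is also movable for $\theta$. If $k=3$, or if $\theta$ is a function of $\eta$, then $\ell=2$ in all other cases.

(ii) Suppose $\ell=k$. Then there are a prime $r\le q$ and a constant $\gamma\in(0,1)$ with the following property. Any consistent polynomial-time estimator at $\rho=o(p^{k/2-1})$ yields a polynomial-time algorithm that solves $\mathrm{LPN}(r,k,\gamma)$ from $O(\rho p+p\log p)$ samples.

## 4 Examples

**Example 1 (the Fano plane).** Let the labels be the seven non-zero vectors of $\mathbb F_2^3$. Put $c\circ x=c+x$ for $x\ne c$, and $c\circ c=c$. For $k=3$, let each of $\theta$ and $\eta$ take one value when $c_3=c_1\circ c_2$ and a different value otherwise. At each step, a node redraws its label uniformly with probability $\epsilon$.

Every pair of labels has exactly one completion. Hence the one-class partition is 2-stable if $\epsilon=0$, if $\epsilon=1$, or if $\eta$ is replaced by a constant. In each case Proposition 3 gives a low-degree barrier at $p^{3/2}$ hyperedges, for every $n$.

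Now take $n=2$ and any $0<\epsilon<1$. Average $w_{1,2}((c,c'),(x,x'),\cdot)$ over the third trajectory. The result takes two distinct values, according to whether $c\circ x=c'\circ x'$. So, in a 2-stable partition, the class of $(c,c')$ determines the map $x\mapsto c'\circ(c\circ x)$.

This map is the identity if $c=c'$. Otherwise, with $e=c+c'$, it is the cycle $c\to e\to c'\to c$ on these three points and translation by $e$ on the other four. It therefore determines $(c,c')$, and every non-constant trajectory is a singleton class. Taking these classes as $C_3$ in (2) separates the constant trajectories too.

By Proposition 2, any diverging degree now suffices. Neither drift nor informative lifetimes achieves this alone.

**Example 2 (sums modulo 3).** Let $\mathcal K=\{k\}$, and let $\theta$ and $\eta$ depend only on $c_1+\dots+c_k\in\mathbb Z_3$, with $\eta$ non-constant. Let $\mathbf Q$ be symmetric, so that $\pi$ is uniform. Without drift, the one-class partition is $(k-1)$-stable. Here $\mathcal A$ is the group of translations. Thus $\ell=k$ if the three switching rates are equal, and $\ell=2$ otherwise.

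**Example 3 (intermediate exponents).** Take $\mathcal K=\{k\}$, labels $\pm1$, symmetric drift and $2\le j\le k/2$. Let

$$\eta=\frac12+\frac14\prod_{a=1}^kc_a,\qquad\theta=2+\binom kj^{-1}\sum_{|S|=j}\prod_{a\in S}c_a .$$

Then $H$ has order two, and the weights in $V_k(H)$ are $0$, $j$, $k-j$ and $k$. Hence $\ell=j$. So the dichotomy in Theorem 3(i) does not extend to arbitrary $k$ and $\theta$.

## Appendix

For permutations $\mathbf h=(h_1,\dots,h_k)$, write $\mathbf h\mathbf c=(h_1c_1,\dots,h_kc_k)$ and $(f\circ\mathbf h)(\mathbf c)=f(\mathbf h\mathbf c)$.

### A.1 Proof of Proposition 1

By symmetry of $\eta$, a movable permutation can be moved between any two arguments. For $g,h\in\mathcal A$, showing only three arguments,

$$\eta(ghc_1,c_2,c_3)=\eta(hc_1,gc_2,c_3)=\eta(c_1,gc_2,hc_3)=\eta(gc_1,c_2,hc_3)=\eta(hgc_1,c_2,c_3).$$

So $gh=hg$ by C1. The second expression also equals $\eta(c_1,hgc_2,c_3)$, so $gh\in\mathcal A$. Hence $\mathcal A$ is a finite abelian group, and $H$ is a subgroup. Moreover,

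$$f\circ\mathbf h=f\circ(h_1\cdots h_k,1,\dots,1)\qquad(\mathbf h\in\mathcal A^k).\tag{4}$$

By C1, this array determines the product $h_1\cdots h_k$.

Translating a generator of $V_k(G)$ by $\mathbf h'\in G^k$ replaces $\mathbf c$ by $\mathbf h'\mathbf c$ and $F$ by a translate. So $V_k(G)$ is translation invariant, and is therefore spanned by the characters it contains. It is closed under permuting arguments and under multiplication by functions of $h_1\cdots h_k$, which include the diagonal characters. Finally, it contains the constants, because the sum of all translates of $\theta(\mathbf h\mathbf c)$ is a positive constant. ∎

### A.2 Proof of Theorem 1

Suppose first that $j<\ell$. Choose $\{1\}\neq G\le H$ with $\ell(G)>j$, and partition $\Omega$ into $G$-orbits. This partition is not discrete. The group $G$ preserves $\mathbf Q$, hence also $\pi$ and $P_\epsilon$. Averaging over an orbit is therefore averaging over $G$.

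By (4), the function $\mathbf h\mapsto w_{s,t}(h_1\omega_1,\dots,h_k\omega_k)$ lies in $V_k(G)$. Averaging it over $h_{j+1},\dots,h_k$ leaves only characters of weight at most $j$, hence only the constant. So the partition is $j$-stable.

For the converse we use the following fact. It holds because some polynomial of degree less than $R$ equals one at a given atom and zero at the others.

**Lemma 1.** A signed measure on a Euclidean space with at most $R$ support points is zero if all its moments of total degree less than $R$ vanish.

**Step 1. Reduction to vanishing drift.** For each partition of $[q]^n$ and each $j$, stability is a finite system of polynomial equations in $\epsilon$. Let $E$ consist of the roots of all those polynomials that are not identically zero.

Fix $\epsilon\notin E$ and a non-discrete $j$-stable partition, with equivalence relation $\sim$. Its stability equations hold identically in $\epsilon$. Under C1 a $k_0$-stable partition is discrete, so $j<k_0$. We must find $\{1\}\ne G\le H$ with $\ell(G)>j$.

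Let $J(\omega)$ be the number of jumps of $\omega$. As $\epsilon\to0$,

$$P_\epsilon(\omega)=\epsilon^{J(\omega)}\,\pi(\omega(1))\prod_{t:\,\omega(t-1)\ne\omega(t)}Q(\omega(t-1),\omega(t))\,\{1+O(\epsilon)\}.\tag{5}$$

Thus the conditional law on a class converges to a law on its members with the fewest jumps. After normalising (2) and letting $\epsilon\to0$, stability holds for averages under these limit laws.

We may also average arguments $3,\dots,k$ over all of $P_\epsilon$, and then let $\epsilon\to0$. This shows that, for every trajectory $\upsilon$ and all $1\le s\le t$, the quantity

$$\sum_{\mathbf e\in[q]^{k-2}}\pi(\mathbf e)\,\theta(\omega(s),\upsilon(s),\mathbf e)\prod_{s<u\le t}f(\omega(u),\upsilon(u),\mathbf e)\tag{6}$$

depends on $\omega$ only through its class. Here $\pi(\mathbf e)$ is the product probability.

**Step 2. Slowly moving trajectories are determined up to relabelling.** Put $R=2q^K$.

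**Lemma 2.** Divide $\{1,\dots,n\}$ into $B$ consecutive blocks, each of length at least $B(R+1)$. Let $\omega$ be constant on each block and visit every label. If $\omega'\sim\omega$ and $J(\omega')\le J(\omega)$, then $\omega'=g\omega$ for a permutation $g$.

*Proof.* Since $J(\omega')<B$, each block $a$ contains a window $I_a$ of $R+1$ consecutive times on which $\omega'$ is constant. Let $c_a$ and $d_a$ be the labels of $\omega$ and $\omega'$ there. Fix $k\in\mathcal K$, and write $x_{c,\mathbf e}=f(c,\cdot,\mathbf e)\in(0,1)^q$.

Take $a<b$, and fix $\upsilon$ on the set $U$ of times strictly between $I_a$ and $I_b$. In (6), take $s\in I_a$ with $\upsilon(s)=1$. Take $t$ in $I_b$ or immediately before it. Varying $s$, $t$ and the other letters of $\upsilon$ in the two windows produces every monomial of degree at most $R$ in $(x_{c_a,\mathbf e},x_{c_b,\mathbf e})$. By Lemma 1, the measure

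$$\sum_{\mathbf e}\pi(\mathbf e)\,\theta(c_a,1,\mathbf e)\prod_{u\in U}f(\omega(u),\upsilon(u),\mathbf e)\ \delta_{(x_{c_a,\mathbf e},\,x_{c_b,\mathbf e})}\tag{7}$$

is unchanged when $\omega,c_a,c_b$ are replaced by $\omega',d_a,d_b$. Taking $t$ at the end of $I_a$ shows in the same way that

$$\mu=\sum_{\mathbf e}\pi(\mathbf e)\,\theta(c_a,1,\mathbf e)\,\delta_{x_{c_a,\mathbf e}}$$

is unchanged when $c_a$ is replaced by $d_a$.

All weights in (7) are positive. By C1, the measure is supported on the diagonal exactly when $c_a=c_b$. Hence $c_a=c_b$ if and only if $d_a=d_b$, and so $d_a=gc_a$ for a permutation $g$. Since $J(\omega')\le J(\omega)$, the trajectory $\omega'$ jumps exactly once between consecutive windows with different labels, and nowhere else.

It remains to match the jump times. Let $b=a+1$ and $c_a\ne c_b$. Let $r$ and $r'$ be the numbers of times in $U$ at which $\omega$ and $\omega'$, respectively, have already jumped. Suppose $r\neq r'$. Then at some $u\in U$ exactly one of them has jumped.

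Change $\upsilon(u)$ from $1$ to $z$. This multiplies the mass of an atom $(x,x')$ of (7) by $x(z)/x(1)$ for one trajectory, and by $x'(z)/x'(1)$ for the other. So $x'$ is proportional to $x$ at every atom.

Thus $f(c_b,z,\mathbf e)/f(c_a,z,\mathbf e)$ does not depend on $z$. It is symmetric in the $k-1$ labels $(z,\mathbf e)$, so it is a constant $\lambda$. Every atom therefore has the form $(x,\lambda x)$. With $\upsilon\equiv1$ on $U$, the mass of this atom is $\mu(x)x(1)^{|U|}\lambda^r$ for $\omega$ and $\mu(x)x(1)^{|U|}\lambda^{r'}$ for $\omega'$. Hence $\lambda=1$, which contradicts C1. So $r=r'$. ∎

**Step 3. A schedule of trajectories.** Put $N=K2^{q!}$ and $Z=[q]^N$. Let $\mathcal M$ be the set of functions on $Z$ of the form

$$\phi(z)=f(g_1z_{i_1},\dots,g_kz_{i_k}),$$

where $k\in\mathcal K$, the indices $i_a$ are distinct and the $g_a$ are permutations. Then $|\mathcal M|\le m:=K(Nq!)^K$.

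Divide time into rounds $0,\dots,m$, each containing one block for every $z\in Z$, followed by two final blocks. There are $B=(m+1)|Z|+2$ blocks. Put $L=B(R+1)$. Let $\mathbf L_b\in\mathbb N^Z$ list the total block lengths in rounds $1,\dots,b$, with $\mathbf L_0=\mathbf 0$. Write $\phi^{\mathbf L}=\prod_z\phi(z)^{\mathbf L(z)}$.

We choose all block lengths in $[L,L+m]$ so that

$$\text{the vectors }(\phi^{\mathbf L_b})_{\phi\in\mathcal M},\quad b=1,\dots,m,\quad\text{span }\mathbb R^{\mathcal M}.\tag{8}$$

This can be done greedily. Suppose $\kappa\ne0$ is orthogonal to the first $b-1$ vectors. Apply Lemma 1 to the masses $\kappa_\phi\phi^{\mathbf L_{b-1}+L\mathbf 1}$ at the points $\phi\in\mathbb R^Z$. It gives lengths for round $b$ whose vector is not orthogonal to $\kappa$. So the rank grows until it is full.

Set $n_0=B(L+m)$, and extend the last block to time $n$.

For $i\le N$, let the *family* $\mathcal F_i$ consist of all trajectories of the following form. For some permutation $g$, the trajectory equals $gz_i$ on every block indexed by $z$. On each of the two final blocks it is an arbitrary constant.

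Lemma 2 applies to every $\omega\in\mathcal F_i$. So the limit law on its class is the law of $g\omega$, where $g$ has a distribution $\nu_\omega$ with support

$$G_\omega=\{g: g\omega\sim\omega\}\ni1.$$

On this support, $\nu_\omega(g)$ is proportional to the leading coefficient of $P_\epsilon(g\omega)$ in (5).

Take $\omega_1,\dots,\omega_k$ from distinct families, any $\mathbf c\in[q]^k$, and any array $f'$ on $[q]^k$. With $\mathbf h=(h_1,1,\dots,1,h_{j+1},\dots,h_k)$, put

$$\Psi(h_1)=\sum_{h_{j+1},\dots,h_k}\theta(\mathbf h\mathbf c)\,I(f\circ\mathbf h=f')\prod_{a>j}\nu_{\omega_a}(h_a).$$

We claim that

$$\Psi(g)=\Psi(1)\qquad\text{for all }g\in G_{\omega_1}.\tag{9}$$

In every round, $(\omega_1,\dots,\omega_k)$ takes all values in $[q]^k$. Choose a time $s$ in round $0$ at which it equals $\mathbf c$, and let $t$ be the end of round $b$. Then

$$w_{s,t}(h_1\omega_1,\dots,h_k\omega_k)=\theta(\mathbf h\mathbf c)\,\phi_{\mathbf h}^{\mathbf L'}\phi_{\mathbf h}^{\mathbf L_b}.$$

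Here $\mathbf L'$ counts the remaining times in round $0$, and $\phi_{\mathbf h}\in\mathcal M$ determines and is determined by $f\circ\mathbf h$.

Apply the limiting stability equation to $g\omega_1\sim\omega_1$. Keep $\omega_2,\dots,\omega_j$ fixed, and average over the classes of $\omega_{j+1},\dots,\omega_k$. By (8), the coefficient of each $\phi^{\mathbf L_b}$ is the same on both sides. Cancelling $\phi^{\mathbf L'}$ gives (9).

**Step 4. The remaining ambiguity is movable.** In (9), take $f'=f\circ(g,1,\dots,1)$. The term with $h_{j+1}=\dots=h_k=1$ shows that $\Psi(g)>0$. So $\Psi(1)>0$, and for some $h_{j+1},\dots,h_k$,

$$f\circ(g,1,\dots,1)=f\circ(1,\dots,1,h_{j+1},\dots,h_k).$$

As $j\ge2$, the right side is symmetric in its first two arguments. So is the left side, which means that $f(gc_1,c_2,\dots)=f(c_1,gc_2,\dots)$. This holds for every $k\in\mathcal K$. Hence $G_\omega\subset\mathcal A$ for every $\omega$ in every family.

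By (4) and C1, the functions $\theta(\mathbf h\mathbf c)I(f\circ\mathbf h=f')$ on $\mathcal A^k$ span $V_k(\mathcal A)$. Write $\hat\nu_\omega(\chi)=\sum_h\nu_\omega(h)\chi(h)$. By linearity, (9) gives, for every character $(\chi_1,\dots,\chi_k)$ in $V_k(\mathcal A)$,

$$\{\chi_1(g)-1\}\prod_{a>j}\hat\nu_{\omega_a}(\chi_a)=0\qquad(g\in G_{\omega_1}).\tag{10}$$

**Step 5. The subgroup.** Let $\Gamma_i$ be the set of characters $\chi$ of $\mathcal A$ such that $\hat\nu_\omega(\chi)\ne0$ for some $\omega\in\mathcal F_i$. There are at most $2^{q!}$ such sets, so $K$ of the families share the same set $\Gamma$. From now on we use only these families. Put

$$G=\{g\in\mathcal A:\chi(g)=1\text{ for all }\chi\in\Gamma\}.$$

For $\chi\in\Gamma$, apply (10) to the diagonal character $(\chi,\dots,\chi)$. Let $\omega_1$ be arbitrary, and choose $\omega_a$ with $\hat\nu_{\omega_a}(\chi)\ne0$ for $a>j$. This shows that $G_\omega\subset G$ for every $\omega$ in these families.

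Consequently $\hat\nu_\omega(\chi)=1$ when $\chi$ is trivial on $G$. Any other $\chi$ lies outside $\Gamma$, so $\hat\nu_\omega(\chi)=0$. Thus every $\nu_\omega$ is uniform on $G$.

Let $c\neq c'$. Compare two members $\omega$ and $\tilde\omega$ of a family that agree on the rounds, and have final labels $(c,c)$ and $(c,c')$ respectively. By (5), $\nu_{\tilde\omega}(g)$ is proportional to $\nu_\omega(g)Q(gc,gc')$ on $G$. Both laws are uniform, so $Q(gc,gc')=Q(c,c')$. Hence $G\le H$.

Suppose $G=\{1\}$. Then the limit law on the class of each family member is a point mass. So $\omega\sim\omega'$ implies

$$w_{0,t}(\omega,\omega_2,\dots,\omega_k)=w_{0,t}(\omega',\omega_2,\dots,\omega_k)$$

for all $t$ and all family members $\omega_2,\dots,\omega_k$. At any given time, these members can carry arbitrary labels. Taking the ratio $w_{0,t}/w_{0,t-1}$ and using C1 gives $\omega=\omega'$. This contradicts non-discreteness, so $G\ne\{1\}$.

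Finally, $V_k(G)$ consists of the restrictions to $G^k$ of the functions in $V_k(\mathcal A)$. Its characters are therefore restrictions of characters in $V_k(\mathcal A)$. Suppose one of them has weight between $1$ and $j$. Permute its components so that $\chi_1$ is non-trivial on $G$ and $\chi_{j+1},\dots,\chi_k$ are trivial on $G$. The product in (10) then equals one, and $G_{\omega_1}=G$, which is a contradiction. Hence $\ell(G)>j$. ∎

### A.3 Proof of Proposition 2

We condition on the trajectories, whose empirical frequencies converge to $P_\epsilon$.

**Concentration.** The kept records can be coupled with independent Poisson counts of the same means. The two collections then differ in $O_p(\rho'^2p^{2-k_0})=O_p(\log^2p)$ records. Each such record affects at most two pairs, so we may work with the Poisson counts.

Fix a size and an episode. Replace the classes $\widehat C_a$ by arbitrary node sets $S_a$, and sum $A_{ii'}$ over $i\in S$ and $i'\in S'$. For $j=2$ the sum is Poisson. For $j\ge3$ it is a sum of independent indicators, one for each group. In both cases its mean is $O(pd)$.

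There are at most $2^{Kp}$ choices of the sets. By Bernstein's inequality and a union bound, with probability tending to one all these sums are within $O(p\sqrt d)=o(pd)$ of their means. Likewise, the numbers of kept records in all boxes $S_1\times\dots\times S_k$ are within $O(p\sqrt{\rho'})$ of their means. We work on this event, so the sets may depend on the data.

**One refinement.** Suppose the current classes agree with a partition $\mathcal P$ of $\Omega$ on all but $o(p)$ nodes. Let $T$ be the corresponding function (2). For $j=2$ put $\kappa=T$. For $j\ge3$ put

$$\kappa(\omega,\omega')=\tfrac12E\{T(\omega,W_2,\dots,W_j)\,T(\omega',W_2,\dots,W_j)\},$$

where the $W_a$ are independent with law $P_\epsilon$. In both cases, $\kappa(\omega,\cdot)=\kappa(\omega',\cdot)$ if and only if $T(\omega,\cdot)=T(\omega',\cdot)$.

Let $M_{ii'}=\kappa(\omega_i,\omega_{i'})$, so that $\mathbf M\in\mathcal C$ for small $\delta$. For $j\ge3$ each group has mean size $O(\rho'p^{2-j})=o(1)$. So the probability that it yields a given ordered pair is $\frac12+o(1)$ times the product of the two Poisson means. By (1) and the concentration event, for every $j\ge2$,

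$$\|p\mathbf A/d-\mathbf M\|_\square=o(p^2),\qquad\text{where }\|\mathbf Y\|_\square=\max_{S,S'}\Big|\sum_{i\in S,\,i'\in S'}Y_{ii'}\Big|.$$

Grothendieck's inequality states that $|\langle\mathbf M',\mathbf Y\rangle|\le C\delta^{-1}\|\mathbf Y\|_\square$ for all $\mathbf M'\in\mathcal C$, with $C$ absolute. The projection $\widehat{\mathbf M}$ therefore satisfies

$$\|\widehat{\mathbf M}-\mathbf M\|_F^2\le2\langle\widehat{\mathbf M}-\mathbf M,\ p\mathbf A/d-\mathbf M\rangle=o(p^2).$$

Minimising the squared distance to within an additive constant suffices here.

Let $\mathcal P'$ split each class of $\mathcal P$ according to all the functions $T(\omega,\cdot)$. For small $\delta$, each class of $\mathcal P'$ contains at least $\delta p$ nodes. The concatenated population rows of distinct classes are at least $\delta\sqrt p$ apart. All but $o(p)$ estimated rows are *good*, meaning within $\delta\sqrt p/10$ of their population row.

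To cluster, link rows at distance at most $\delta\sqrt p/5$. Retain the rows with at least $\delta p/2$ links, and take connected components. Assign the other nodes to any component.

Good rows are retained, and those of one class are linked to each other. Every retained row is linked to a good row, so it lies within $3\delta\sqrt p/10$ of a population row. Retained rows near different population rows are thus not linked. Hence the new classes agree with $\mathcal P'$ on all but $o(p)$ nodes.

**Conclusion.** If $\mathcal P'=\mathcal P$, then $\mathcal P$ is $j$-stable by symmetry of $T$, and hence discrete. So after $q^n$ refinements the classes are the trajectory classes, up to $o(p)$ nodes.

The box counts now estimate every $w_{0,t}$ consistently, and hence every death probability $1-w_{0,t}/w_{0,t-1}$. By C1, step 5 merges exactly the trajectories that have the same label at time $t$.

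For step 4, condition also on the kept records. With probability tending to one, each node lies in $O(\rho'+\log p)=o(p^{k_0-1})$ of them. The other hyperedges independently yield a reserved episode $y$ with probability $(\rho-\rho')p^{1-k}\{v_y+o(1)\}$.

Divide the counts of node $i$ by $\rho-\rho'$. Their mean is within $o(1)$ of a vector that depends only on $\omega_i$, and these vectors are distinct by C1. By Chernoff's bound, a deviation of any fixed size has probability $O(e^{-c\rho})$ for some $c>0$. If $\rho\ge C\log p$ with $C$ large, a union bound shows that linking vectors within distance $\delta$ recovers the trajectory classes exactly. ∎

### A.4 Proof of Proposition 3

The orthonormal Charlier polynomial of degree $a$ for $\mathrm{Poisson}(\lambda)$ has mean $(\lambda'-\lambda)^a/\sqrt{a!\lambda^a}$ under $\mathrm{Poisson}(\lambda')$. Expanding in products of these polynomials, conditionally on the classes, gives

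$$\mathrm{Adv}_D^2=\sum_{a=0}^D\frac{EU^a}{a!},\qquad U=\sum_\xi\rho p^{1-|\xi|}\sum_y\frac{\{v_y(\boldsymbol\omega_\xi)-\bar v_y\}\{v_y(\boldsymbol\omega'_\xi)-\bar v_y\}}{\bar v_y}.$$

Here $\omega_i'$ is a conditionally independent copy of $\omega_i$ given its class. The pairs $(\omega_i,\omega_i')$ are independent and identically distributed.

Condition a summand on $j$ of its pairs and on the classes of the others. Its two factors become independent, and each has mean zero by stability. So the Hoeffding decomposition of $U$ has only components $U_r$ with $j<r\le K$. Each is a sum of $\binom pr$ orthogonal terms of size $O(\rho p^{1-r})$. Hence $\|U_r\|_2\le C\rho p^{1-r/2}$.

Hypercontractivity on products of a fixed finite probability space gives $\|U_r\|_a\le(Ca)^{r/2}\|U_r\|_2$ for $a\ge1$ (O'Donnell, 2014, Chapter 10). Our assumptions imply $D\le p$ for large $p$. So for $1\le a\le D$,

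$$\|U\|_a\le C\rho p(a/p)^{(j+1)/2},\qquad\frac{|EU^a|}{a!}\le\big\{eC\rho(D/p)^{(j-1)/2}\big\}^a.$$

Therefore $\mathrm{Adv}_D\to1$.

For the test, intersect the $n$ estimated partitions. Reject if the count of some episode, in some box formed from these classes, differs from its null mean by more than $p\rho^{3/4}$. Under $\mathbb P_0$, all boxes deviate by $O(p\sqrt\rho)$ with probability tending to one, as in A.3. Under $\mathbb P_1$, the classes are the trajectory classes up to $o(p)$ nodes. Since $v\neq\bar v$, some box then deviates by order $\rho p$. ∎

### A.5 Proof of Theorem 2

Part (i) follows from Theorem 1 and Proposition 2 with $j=\ell$. Part (iii) follows from Theorem 1 and Proposition 3 with $j=\ell-1$. Here $\bar v\ne v$ because the partition is not discrete and C1 holds.

For (ii), first let $\rho\to\infty$. Fix $k$, and thin the records as for $j=2$. Rescale the counts by $k!\,p^{k-1}/\rho'$. By A.3, their sums over all boxes are within $o(p^k)$ of those of the array $(v_y(\omega_{i_1},\dots,\omega_{i_k}))$.

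Search over all assignments of trajectories for one that minimises the largest such discrepancy. Its array and the true array have box sums within $o(p^k)$ of each other. Both arrays are bounded and constant on a bounded number of common boxes, so their squared Frobenius distance is $o(p^k)$. Clustering the slices as in A.3, and then applying step 5, gives a consistent estimator.

If $\rho$ is bounded, then with probability tending to one a positive fraction of the nodes of each trajectory lie in no hyperedge. Given the data, the trajectories of these isolated nodes are exchangeable. So every estimator misclassifies a positive fraction of them. ∎

### A.6 Proof of Theorem 3

(i) Let $g\neq1$ in $H$ be movable for $\theta$. Then $V_k(\langle g\rangle)$ consists of functions of $h_1\cdots h_k$. All its characters are diagonal, so $\ell=k$.

Conversely, let $\ell(G)=k$. Multiplying any character in $V_k(G)$ by $(\chi_1^{-1},\dots,\chi_1^{-1})$ gives one of weight less than $k$, which must be trivial. So all characters in $V_k(G)$ are diagonal. Then $\theta(\mathbf h\mathbf c)$ depends on $\mathbf h$ only through $h_1\cdots h_k$, and every element of $G$ is movable for $\theta$.

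If $k=3$, then $\ell\in\{2,3\}$. If $\theta$ is a function of $\eta$, every element of $H$ is movable for $\theta$, so either $\ell=k$ or $H$ is trivial.

(ii) Take $g$ as in (i). Replacing it by a power, assume it has prime order $r$. Given an LPN instance with secret $x$, draw independent trajectories $\upsilon_i\sim P_\epsilon$. The unknown trajectories $\omega_i=g^{x_i}\upsilon_i$ are again independent with law $P_\epsilon$.

Since $g$ is movable for both $\theta$ and $\eta$, we have $v_y(\boldsymbol\omega_\xi)=F_{\xi,y}(x_\xi)$. Here $F_{\xi,y}$ is a known positive function on $\mathbb Z_r$. Let $\bar F_{\xi,y}$ be its average, and put

$$\gamma=\frac{\min v}{2\max v},\qquad F'_{\xi,y}=\frac{F_{\xi,y}-\gamma\bar F_{\xi,y}}{1-\gamma}>0.$$

Let $\Lambda$ be a constant that bounds all the functions $\sum_yF'_{\xi,y}$.

Take a Poisson number of samples, with mean $\Lambda\rho p^{1-k}\binom pk$. Turn a sample $(\xi,b)$ into an episode $y$ on $\xi$ with probability $F'_{\xi,y}(b)/\Lambda$, and discard it with the remaining probability. Averaging over the noise in $b$ gives $EF'_{\xi,y}(b)=F_{\xi,y}(x_\xi)$. So the result is exactly the Poisson version of the model. This is within $o(1)$ of Definition 1 in total variation, and we run the estimator on it.

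Choose a label $c$ not fixed by $g$, and let $S=\{i:\upsilon_i(1)=c\}$. This known set has size of order $p$. On $S$, the label $\psi_1(i)=g^{x_i}c$ determines $x_i$. So one of the $r^q$ assignments of values in $\mathbb Z_r$ to the estimated communities at time 1 agrees with $x$ on all but $o(p)$ nodes of $S$.

Draw $Cp\log p$ fresh samples. For each assignment and each node $i$, estimate $x_i$ by a plurality vote among the samples that contain $i$ and $k-1$ other nodes of $S$. For the correct assignment and large $C$, Chernoff's bound shows that every $x_i$ is recovered with probability tending to one.

Finally, select the candidate that satisfies the most of $p$ further samples. A candidate $x'$ satisfies a sample with probability $\gamma/r+(1-\gamma)P_\xi(x'_\xi=x_\xi)$. There are boundedly many candidates and $x$ is among them. Hence the selected candidate has $P_\xi(x'_\xi=x_\xi)\to1$ in probability. ∎
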